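\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist{leftmargin=*,nosep}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\bom}{{\boldsymbol\omega}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Eigenvalues and Cutoff Times of Correlated Reflected Diffusions in a Cube\\ with Applications to Portfolio Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
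Ekstr\"om, Garoni, Jozefiak and Perla used tau matrices to compute the spectrum and the convergence speed of a discretized portfolio of $d$ independent reflected diffusions. We treat portfolios in $[0,1]^d$ whose assets are driven by correlated Brownian motions with covariance matrix $\Sigma$. For constant drifts and any positive definite $\Sigma$, we show that the spectrum is real and is the union of the Dirichlet spectra of the $2^d$ marginal processes. Our main result assumes that the eigenvalues of $\Sigma$ are bounded above and away from zero, and that each drift is a $C^1$-bounded function of its own coordinate. The worst-case total variation mixing time then equals that of independent assets up to an additive constant that does not depend on $d$. For constant bounded drifts and bounded variances, we also prove cutoff and determine its time in approximate factor models, where $\Sigma$ is the sum of a matrix of rank $o(\log d/\log\log d)$ and a uniformly positive definite matrix of norm $d^{o(1)}$. Factors whose loadings are bounded away from zero shorten the cutoff time by a fixed proportion, although they leave the second eigenvalue unchanged.
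\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the process $X=(X_1,\ldots,X_d)$ in $[0,1]^d$ defined by
\begin{equation}\label{model}
\dd X_r=\mu_r(X_r)\,\dd t+\dd B_r+\dd L_r^0-\dd L_r^1,\qquad r=1,\ldots,d.
\end{equation}
Here $\mu_r\in C^1([0,1])$, $B$ is a centered Brownian motion with positive definite covariance matrix $\Sigma$, and the nondecreasing processes $L_r^0,L_r^1$ grow only when $X_r=0$ and $X_r=1$, respectively. Let $P_t$ be the transition semigroup and $\varpi$ the stationary distribution, and set
\[ \D(t)=\sup_{x\in[0,1]^d}\|P_t(x,\cdot)-\varpi\|_{\rm TV},\qquad \tmix(\varepsilon)=\inf\{t\ge0:\D(t)\le\varepsilon\}. \]
A sequence of such processes has a \emph{cutoff} if $\tmix(\varepsilon)/\tmix(\varepsilon')\to1$ for all $\varepsilon,\varepsilon'\in(0,1)$. Each $X_r$ is a one-dimensional reflected diffusion with variance $\sigma_r^2=\Sigma_{rr}$, and we denote its spectral gap by $\gamma_r$. If $\mu_r$ is constant then
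\begin{equation}\label{gamma}
\gamma_r=\frac{\mu_r^2}{2\sigma_r^2}+\frac{\pi^2\sigma_r^2}2.
\end{equation}

For diagonal $\Sigma$ and constant drifts, \eqref{model} is the portfolio model of Ekstr\"om, Garoni, Jozefiak and Perla~\cite{EGJP}. Their discretization reduces each coordinate to a tridiagonal matrix $T_{n,\varepsilon,\varphi}$ with $\varepsilon\varphi=1$, which they diagonalize. Tensor products then give the steady state and the second eigenvalue for any number of assets, and the second eigenvalue serves as the speed at which wealth inequality adjusts, in the spirit of~\cite{GLLM}. Independence is essential to this method. For nondiagonal $\Sigma$ there is no tensor structure, the reflection is oblique (it is not conormal), and no general formula for $\varpi$ is available. Two questions therefore arise. What is the spectrum when the assets are correlated? Does it tell how long a large portfolio takes to reach its steady state?

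The closest earlier work is the following. For independent coordinates, cutoff is classical~\cite{BLY}. For reflected Brownian motions in an orthant, under uniformity assumptions that allow more general reflections than ours, Blanchet and Chen~\cite{BC} bounded the Wasserstein relaxation time by $O(d^4\log^2d)$, and Banerjee and Budhiraja~\cite{BB} improved this to $O(\log^2d)$. Dimension-free rates for local statistics were obtained in~\cite{BBr}. These results are upper bounds based on synchronous coupling. For \eqref{model}, waiting for that coupling to succeed overestimates the mixing time by a factor~2 even with identical independent coordinates. Salez~\cite{Salez} and Pedrotti and Salez~\cite{PS} proved cutoff criteria for nonnegatively curved diffusions, which do not cover oblique reflection and do not locate the cutoff. Lubetzky and Sly~\cite{LS} located the cutoff of the high-temperature Ising model on a lattice in terms of a spectral gap, using the locality of the interactions. In our setting $\Sigma$ may be dense and far from diagonal.

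We answer the first question for constant drifts, and the second for two broad classes of covariance matrices. The contents of the paper are as follows.
\begin{itemize}
\item In Section~\ref{sec:basic}, we establish the properties of the reflected flow on which the rest is built.
\item In Section~\ref{sec:eig}, we determine the spectrum for arbitrary correlations, both for lattice walks (Theorem~\ref{t:walk}) and for \eqref{model} with constant drifts (Theorem~\ref{t:spec}). In the latter case the spectrum is real and the second eigenvalue does not depend on the correlations.
\item In Section~\ref{sec:grad}, we prove a dimension-free gradient estimate with exact exponential rates (Theorem~\ref{t:grad}). Its proof, a descending induction on the order of mixed derivatives, is the main new argument.
\item In Section~\ref{sec:well}, we deduce our main result (Theorem~\ref{t:well}). If $aI\le\Sigma\le bI$ and the drifts are bounded in $C^1$, then $\tmix(\varepsilon)=t_d+O(1)$, where $\sum_r\e^{-2\gamma_rt_d}=1$.
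\item In Section~\ref{sec:factor}, we take constant bounded drifts and bounded variances, and we allow a few common factors. Cutoff persists, with $\gamma_r$ replaced by a Lyapunov exponent that is strictly larger whenever asset $r$ is exposed to a factor (Theorem~\ref{t:factor}).
\item In Section~\ref{sec:app}, we apply the results to portfolios and discuss the hypotheses.
\item In Section~\ref{sec:conc}, we summarize and list what remains open.
\end{itemize}

\section{Basic Properties of the Reflected Flow}\label{sec:basic}

In order to condition on common factors later, we replace $B$ in \eqref{model} by a more general driver $Z=f+B^\Psi$. The function $f:[0,\infty)\to\R^d$ is deterministic and continuous, and $B^\Psi$ is a centered Brownian motion with covariance matrix $\Psi$. We assume that
\begin{equation}\label{hyp}
aI\le\Psi\le bI,\qquad |\mu_r|\le M,\qquad|\mu_r'|\le M,
\end{equation}
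with $a>0$ and $b\ge1$. In this section and in Section~\ref{sec:grad}, the constants $C\ge1$ and $\beta>0$ depend only on $a$ and $M$, and $C$ may change from line to line. In particular, they do not depend on $d$, $b$ or $f$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set. A subscript $S\subseteq\{1,\ldots,d\}$ selects the coordinates in $S$, and $\osc=\max-\min$.

To avoid regularity questions at the edges of the cube, we work with a time discretization. Let $n>M$ be an integer, let $\delta=1/n$, and let $\Pi$ be the Euclidean projection onto $[0,1]^d$. The \emph{scheme} is
\begin{equation}\label{scheme}
X(u+\delta)=\Pi\bigl(X(u)+\delta\mu(X(u))+Z(u+\delta)-Z(u)\bigr),\qquad u=0,\delta,2\delta,\ldots,
\end{equation}
where $\mu(x)=(\mu_r(x_r))_{r=1}^d$. It is the Skorokhod reflection of a piecewise linear path, and the Skorokhod map on $[0,1]$ is Lipschitz in the uniform norm~\cite{KLRS}. By Gronwall's lemma, the scheme converges pathwise to the diffusion as $n\to\infty$, uniformly in the starting point and on bounded time intervals.

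For grid times $s\le t$, the value $X_r(t)$ is a nondecreasing Lipschitz function of $X_r(s)$ and does not depend on the other starting coordinates. Its derivative is almost everywhere
\[ J_r(s,t)=\one\{\text{$\Pi$ does not alter coordinate $r$ between $s$ and $t$}\}\prod_{s\le u<t}\bigl(1+\delta\mu_r'(X_r(u))\bigr)\in[0,\e^{M(t-s)}]. \]
For bounded Borel $g$, define
\[ Q^S_{s,t}g(x)=\E\Bigl[g(X(t))\prod_{r\in S}J_r(s,t)\Bigm|X(s)=x\Bigr],\qquad P_{s,t}=Q^{\emptyset}_{s,t}. \]
Then $Q^S_{s,t}=Q^S_{s,u}Q^S_{u,t}$ for $s\le u\le t$. Let $X_r^0$ and $X_r^1$ be the trajectories started at time $s$ from $0$ and $1$ with the same driver. Their mean distance is
\begin{equation}\label{q}
q_r(s,t)=\E[X_r^1(t)-X_r^0(t)]=\int_0^1Q^{\{r\}}_{s,t}1\,\dd x_r.
\end{equation}
We also write $P_{s,t}$ and $q_r(s,t)$ for the corresponding objects of the diffusion. We call a function \emph{$S$-regular} if it is continuous and has continuous derivatives $\partial_j$ for all $j\notin S$.

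In the next theorem, item~1 is a discrete form of the derivative formula for reflected flows (see~\cite{DZ}), and item~2 uses the coupling by change of measure of Arnaudon, Thalmaier and Wang~\cite{ATW}.

\begin{theorem}\label{t:basic}
Under \eqref{hyp}, the scheme satisfies the following for all $S$, all grid times $s\le t$ and all bounded Borel $g$.
\begin{enumerate}
\item If $s<t$ then $Q^S_{s,t}g$ is $S$-regular. If $g$ is $S$-regular and $j\notin S$ then $\partial_jQ^S_{s,t}g=Q^{S\cup\{j\}}_{s,t}\partial_jg$.
\item For all $x,y\in[0,1]^d$,
\begin{align}
(P_{s,s+1}g(y))^2&\le\e^{C|x-y|^2}P_{s,s+1}g^2(x),\label{harnack}\\
\sum_{j\notin S}(\partial_jQ^S_{s,s+1}g)^2&\le C^{|S|+1}P_{s,s+1}g^2.\label{smooth}
\end{align}
\item If $X(s)=x$ then
\begin{equation}\label{kernel}
|Q^S_{s,s+1}g(x)|\le C^{|S|}\int_{[0,1]^S}\E\bigl|g(y,X_{S^c}(s+1))\bigr|\,\dd y.
\end{equation}
In particular, $Q^{\{r\}}_{s,t}1\le Cq_r(s+1,t)$ for $t\ge s+1$.
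\item For every $r\in S$,
\begin{equation}\label{crude}
Q^S_{s,t}1\le\bigl(C\e^{-\beta(t-s)}\bigr)^{|S|-1}Q^{\{r\}}_{s,t}1,\qquad
|Q^S_{s,t}g|\le\bigl(C\e^{-\beta(t-s)}\bigr)^{|S|}(P_{s,t}g^2)^{1/2}.
\end{equation}
\item If $g\in C^1([0,1]^d)$ then
\begin{equation}\label{poincare}
P_{s,t}g^2-(P_{s,t}g)^2\le Cb\,P_{s,t}|\nabla g|^2.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
1. For a single step, $Q^S_{u,u+\delta}g(x)$ is the product of $\prod_{r\in S}(1+\delta\mu_r'(x_r))$ and a Gaussian convolution evaluated at $x+\delta\mu(x)$. It is therefore $S$-regular. If $g$ is $S$-regular, the quantity under the expectation is Lipschitz in $x_j$, and the chain rule gives the formula. Iteration gives the general case.

2. Let $X^{(0)}=x,X^{(1)},\ldots,X^{(n)}$ be the scheme on $[s,s+1]$, and let $\zeta_i$ be the $i$th increment of $Z$. Let $Y^{(i)}$ be the scheme started from $y$ and driven by $\zeta_i+h_i$, where
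\[ h_i=\delta\bigl(\mu(X^{(i-1)})-\mu(Y^{(i-1)})\bigr)+\frac{X^{(i-1)}-Y^{(i-1)}}{n-i+1}. \]
Since $\Pi$ is 1-Lipschitz, $|X^{(i)}-Y^{(i)}|\le(1-i/n)|x-y|$. Hence $X^{(n)}=Y^{(n)}$ and $|h_i|\le(1+M)\delta|x-y|$. The shifts $h_i$ are predictable and $\zeta_i$ has covariance at least $a\delta I$. Thus the Gaussian change of measure under which $(\zeta_i+h_i)_i$ has the original law of $(\zeta_i)_i$ has a density $\mathcal R$ with
\[ \E\mathcal R=1,\qquad\E\mathcal R^2\le\exp\bigl((1+M)^2|x-y|^2/a\bigr). \]
If $x_S=y_S$, the $S$-components of all $h_i$ vanish and the two schemes have the same factors $J_r$ for $r\in S$. Consequently,
\[ Q^S_{s,s+1}g(y)=\E\Bigl[\mathcal R\,g(X^{(n)})\prod_{r\in S}J_r(s,s+1)\Bigr]. \]
For $S=\emptyset$, the Cauchy--Schwarz inequality gives \eqref{harnack}. For general $S$ it gives
\[ |Q^S_{s,s+1}g(y)-Q^S_{s,s+1}g(x)|^2\le(\E\mathcal R^2-1)\,\e^{2M|S|}P_{s,s+1}g^2(x), \]
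and \eqref{smooth} follows by letting $y\to x$.

3. Write $B^\Psi=B'+\sqrt a\,W$, where $W$ is a standard Brownian motion in $\R^d$ and $B'$ is an independent Brownian motion with covariance $\Psi-aI$. Given $B'$, the coordinates are independent one-dimensional schemes with variance $a$ and deterministic forcing $f_r+B'_r$. Items~1 and~2 apply to each of them. Denote the operators of one such scheme by $\tilde P$ and $\tilde Q$. If $h\ge0$ is continuous and $H(y)=\int_0^yh$, then
\[ \tilde Q_{s,s+1}h=(\tilde P_{s,s+1}H)'\le C\sup H=C\int_0^1h. \]
So the kernel of $\tilde Q_{s,s+1}$ is at most $C$ times Lebesgue measure. Taking the product over $r\in S$ and averaging over $B'$ gives \eqref{kernel}. The last assertion follows from \eqref{q} and \eqref{kernel} with $S=\{r\}$ and $g=Q^{\{r\}}_{s+1,t}1$.

4. We continue to condition on $B'$. If $Z_r$ increases by more than $1+M$ over a unit interval, then $X_r^0$ visits $1$ in that interval, and there it merges with $X_r^1$. The same happens at $0$ if $Z_r$ decreases by more than $1+M$. A Gaussian variable of variance $a$ and arbitrary mean lies in $[-1-M,1+M]$ with probability at most some $\e^{-\beta}<1$. Hence the two trajectories are still distinct at time $t$ with conditional probability at most $\e^{-\beta\lfloor t-s\rfloor}$. By item~3,
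\[ \tilde Q_{s,t}1\le C\e^{-\beta(t-s)}, \]
the case $t-s<1$ being trivial. Conditional independence gives the first inequality in \eqref{crude}.

For $t\ge s+1$, inequality \eqref{harnack} in dimension one yields
\[ |\tilde Q_{s,t}h|\le\e^M\,\tilde Q_{s,t-1}1\cdot\sup\tilde P_{t-1,t}|h|
\le C\e^{-\beta(t-s)}\bigl(\inf\tilde P_{t-1,t}h^2\bigr)^{1/2}\le C\e^{-\beta(t-s)}(\tilde P_{s,t}h^2)^{1/2}. \]
The resulting bound is again trivial for $t-s<1$. By duality, $\tilde J_r=\E[J_r(s,t)\mid B',X_r(t)]$ satisfies $\E[\tilde J_r^2\mid B']\le(C\e^{-\beta(t-s)})^2$. The pairs $(J_r(s,t),X_r(t))$ are independent given $B'$, so $Q^S_{s,t}g=\E[g(X(t))\prod_{r\in S}\tilde J_r]$. The Cauchy--Schwarz inequality gives the second inequality in \eqref{crude}.

5. Put $G_u=P_{u,t}g$. By items~1 and~4, $|\nabla G_u|^2\le C\e^{-2\beta(t-u)}P_{u,t}|\nabla g|^2$. The sequence $G_u(X(u))$ is a martingale, and $|\nabla(G_u\circ\Pi)|\le|\nabla G_u|\circ\Pi$ almost everywhere. Applying the Gaussian Poincar\'e inequality to each step, we get
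\[ \Var g(X(t))\le\sum_{s<u\le t}b\delta\,\E|\nabla G_u(X(u))|^2\le Cb\,\E|\nabla g(X(t))|^2.\qedhere \]
\end{proof}

\begin{remark}[\textbf{Passage to the Diffusion}]\label{r:limit}
Letting $n\to\infty$, we see that the diffusion satisfies \eqref{harnack} for continuous $g$ and \eqref{poincare} for $g\in C^1$, at integer times. By \eqref{smooth}, $P_{s,s+1}g$ has Lipschitz constant at most $C\sup|g|$ for continuous $g$. The merging argument in item~4 shows that any two trajectories of \eqref{model} differ at time $t$ with probability at most $d\e^{-\beta\lfloor t\rfloor}$. Hence $\varpi$ exists, it is unique, and $\D(t)$ decreases to $0$.
\end{remark}

\begin{remark}[\textbf{Constant Drifts}]\label{r:const}
Suppose that $\mu_r$ is constant. Put $z_r(u)=\mu_ru+Z_r(u)-Z_r(0)$ and
\[ E_r=\{y:\ y+z_r(u)\in[0,1]\text{ for all }u\le t\}=\Bigl[-\min_{[0,t]}z_r,\ 1-\max_{[0,t]}z_r\Bigr], \]
which may be empty. The flow $\phi_r:X_r(0)\mapsto X_r(t)$ of the diffusion satisfies
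\begin{equation}\label{flow}
\phi_r(x)=\phi_r(0)+\int_0^x\one_{E_r}(y)\,\dd y,\qquad\phi_r(y)=y+z_r(t)\quad\text{for }y\in E_r.
\end{equation}
The second identity is clear. The first holds for the scheme, with the extrema taken over the grid, and passes to the limit. In particular, $X_r^1(t)-X_r^0(t)=(1-\osc_{[0,t]}z_r)^+$.
\end{remark}

\section{Eigenvalues for Arbitrary Correlations}\label{sec:eig}

This section rests on Siegmund's duality between reflection and absorption~\cite{Siegmund}; see~\cite{BS} for a multidimensional version and~\cite{RS} for its effect on eigenfunctions. We apply it to all sets of coordinates at once.

\subsection{Random Walks}

Let $n_1,\ldots,n_d\ge2$ and let $\xi$ be any random vector in $\mathbb Z^d$. Let $P$ be the transition matrix of the walk on $\prod_r\{1,\ldots,n_r\}$ that moves from $x$ to the point of this box nearest to $x+\xi$. For each $S$, define the multilevel Toeplitz matrix
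\[ T_S=\bigl[\Prob(\xi_S=j-i)\bigr]_{i,j\in\mathcal I_S},\qquad\mathcal I_S=\prod_{r\in S}\{1,\ldots,n_r-1\},\qquad T_\emptyset=[1]. \]

\begin{theorem}\label{t:walk}
We have $\det(\lambda I-P)=\prod_{S\subseteq\{1,\ldots,d\}}\det(\lambda I-T_S)$. Among the matrices $T_S$ with $S\ne\emptyset$, the largest spectral radius is attained with $|S|=1$.
\end{theorem}

\begin{proof}
The functions $e_{S,j}(x)=\prod_{r\in S}\one\{x_r>j_r\}$, with $S$ arbitrary and $j\in\mathcal I_S$, form a basis, and
\[ Pe_{S,j}(x)=\E\prod_{r\in S}\one\{x_r>j_r-\xi_r\}. \]
A factor with $j_r-\xi_r\notin\{1,\ldots,n_r-1\}$ is constant in $x$. Therefore $Pe_{S,j}-\sum_i(T_S)_{ij}e_{S,i}$ is a combination of basis functions indexed by proper subsets of $S$. In this basis $P$ is block triangular with diagonal blocks $T_S$. The row sums of $T_S^m$ are the probabilities that the free walk with steps $\xi_S$ stays in $\mathcal I_S$ for $m$ steps. So $\|T_S^m\|_\infty\le\|T_{\{r\}}^m\|_\infty$ for $r\in S$, which gives the second assertion.
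\end{proof}

If $\xi_r$ takes the values $1,-1,0$ with probabilities $p,q,1-p-q$, then $T_{\{r\}}$ is tridiagonal with eigenvalues $1-p-q+2\sqrt{pq}\cos(j\pi/n_r)$, $1\le j<n_r$. These are the eigenvalues found in~\cite[Section~6.2]{EGJP}.

\subsection{Diffusions with Constant Drifts}

For $S\ne\emptyset$, let $\Sigma_S$ be the principal submatrix of $\Sigma$ indexed by $S$, and let $\kappa_{S,1}\le\kappa_{S,2}\le\cdots$ be the eigenvalues of the self-adjoint operator $-\frac12\nabla\cdot\Sigma_S\nabla$ on $(0,1)^S$ with Dirichlet conditions.

\begin{theorem}\label{t:spec}
Let the drifts be constant and let $\Sigma$ be positive definite. The spectrum of the generator of \eqref{model} on $C([0,1]^d)$ consists of the eigenvalues $0$ and $-\lambda_{S,j}$, listed with algebraic multiplicity, where
\[ \lambda_{S,j}=\tfrac12\mu_S^\top\Sigma_S^{-1}\mu_S+\kappa_{S,j},\qquad\emptyset\ne S\subseteq\{1,\ldots,d\},\quad j\ge1. \]
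In particular, the spectrum is real, and the second largest eigenvalue is $-\min_r\gamma_r$ with $\gamma_r$ as in \eqref{gamma}.
\end{theorem}

\begin{proof}
The semigroup $P_t$ is strongly continuous on $C([0,1]^d)$ because the Skorokhod map is Lipschitz. It is compact for $t>0$ by Remark~\ref{r:limit}, a rescaling of time and the Arzel\`a--Ascoli theorem. Let $\mathcal H=\bigoplus_SL^2([0,1]^S)$, with summand $\mathbb C$ for $S=\emptyset$, and define $\mathcal J:\mathcal H\to C([0,1]^d)$ on the summand $S$ by
\[ \mathcal J_Sh(x)=\int_{\prod_{r\in S}[0,x_r]}h(y)\,\dd y. \]
This operator is bounded and its range contains all polynomials. It is injective, as one sees by setting $x_{S^c}=0$ and using induction on $|S|$.

By \eqref{flow}, the interval $[0,\phi_r(x_r)]$ is the essentially disjoint union of $[0,\phi_r(0)]$ and $z_r(t)+(E_r\cap[0,x_r])$. Hence, with $\phi=(\phi_1,\ldots,\phi_d)$,
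\[ (\mathcal J_Sh)\circ\phi=\sum_{U\subseteq S}\mathcal J_Uh_U,\qquad
h_U(y)=\prod_{r\in U}\one_{E_r}(y_r)\int_{\prod_{r\in S\setminus U}[0,\phi_r(0)]}h(y+z_U(t),y')\,\dd y', \]
and $\|h_U\|_2\le\|h\|_2$. Taking expectations, we obtain $P_t\mathcal J=\mathcal J\mathcal T_t$ for a bounded block triangular operator $\mathcal T_t$ on $\mathcal H$. Its diagonal block $h\mapsto\E h_S$ is the semigroup of the Brownian motion $z_S$ killed on leaving $[0,1]^S$, whose generator is $\frac12\nabla\cdot\Sigma_S\nabla+\mu_S\cdot\nabla$ with Dirichlet conditions. Conjugation by $\exp(y^\top\Sigma_S^{-1}\mu_S)$ turns this generator into $\frac12\nabla\cdot\Sigma_S\nabla-\frac12\mu_S^\top\Sigma_S^{-1}\mu_S$. So the block is compact, with semisimple eigenvalues $\e^{-\lambda_{S,j}t}$. The block for $S=\emptyset$ is $1$.

Since $\mathcal J$ is injective, $\mathcal T_t$ is a semigroup. Its strictly triangular part has vanishing $(d+1)$th power, so $\mathcal T_t=(\mathcal T_{t/(d+1)})^{d+1}$ is compact. Its Riesz projections are block triangular, and comparing traces shows that each nonzero eigenvalue has the total multiplicity that it has in the diagonal blocks. At any nonzero point, the Riesz projections of $P_t$ and $\mathcal T_t$ have finite rank and are intertwined by $\mathcal J$. As $\mathcal J$ is injective with dense range, their ranks agree. Thus the nonzero eigenvalues of $P_t$ are $1$ and the numbers $\e^{-\lambda_{S,j}t}$.

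The generator of a compact semigroup has compact resolvent~\cite[Section~II.4]{EN}. If $\lambda$ is one of its eigenvalues, then $\e^{\lambda t}$ is an eigenvalue of $P_t$, hence positive, for every $t>0$. So $\lambda$ is real. Restricting the semigroup to the finite-dimensional spectral subspaces of $P_t$ now identifies the eigenvalues and their multiplicities. Finally, $\lambda_{S,1}$ is the exponential decay rate of the probability that $y+z_S$ stays in $[0,1]^S$, for interior $y$. Hence $\lambda_{S,1}\ge\lambda_{\{r\},1}=\gamma_r$ for $r\in S$.
\end{proof}

\section{A Dimension-Free Gradient Estimate}\label{sec:grad}

Theorem~\ref{t:spec} describes the limit $t\to\infty$ for fixed $d$, with no control on how the prefactors depend on $d$. The second inequality in \eqref{crude} is dimension-free, but its rate $\beta$ is not the right one. In this section we obtain both features at once. The idea is that the crude rate $\beta|S|$ is more than enough when $S$ is large, and that a function is determined by its derivatives outside $S$ up to a function of $x_S$ alone.

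We work with the scheme under \eqref{hyp}. Fix $r$. For $k\ge1$ and integers $s\le t$, let $N_k(s,t)$ be the least nonnegative constant such that
\[ |Q^S_{s,t}g|\le N_k(s,t)\,(P_{s,t}g^2)^{1/2} \]
at every point, for all bounded Borel $g$ and all $S\ni r$ with $|S|=k$. Let $m_k(s,t)$ be the supremum of $Q^S_{s,t}1$ over the same points and sets. Both quantities are $0$ if $k>d$.

\begin{lemma}\label{l:rec}
For integers $s\le u\le t-3$,
\begin{equation}\label{rec}
N_k(s,t)\le A_k\,m_k(s,u)+A_k\,N_k(s,u)\,N_{k+1}(u+2,t-1),\qquad A_k=C^k\sqrt b.
\end{equation}
\end{lemma}

\begin{proof}
Fix $S\ni r$ with $|S|=k$, start the scheme from $X(s)=x$, and let $g$ satisfy $\E g(X(t))^2\le1$. Write points of the cube as $(y,z)\in[0,1]^S\times[0,1]^{S^c}$, and let $\nu$ be the law of $X_{S^c}(u+1)$. Set
\[ F=Q^S_{u+1,t}g,\qquad\bar F(y)=\int F(y,z)\,\nu(\dd z). \]

Let $|U|\le k+1$ and let $G$ be bounded. Two points $(y,z)$ and $(y',z)$ are at squared distance at most $k$, so \eqref{harnack} gives
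\[ \bigl(Q^U_{u+1,u+2}G(y,z)\bigr)^2\le\e^{2M(k+1)}\bigl(P_{u+1,u+2}|G|(y,z)\bigr)^2\le C^kP_{u+1,u+2}G^2(y',z). \]
Keep $y$ fixed and integrate $(y',z)$ against the law of $X(u+1)$. We obtain
\begin{equation}\label{decouple}
\sup_y\int\bigl(Q^U_{u+1,u+2}G(y,z)\bigr)^2\,\nu(\dd z)\le C^k\,\E G(X(u+2))^2.
\end{equation}

First take $U=S$ and $G=Q^S_{u+2,t}g$. By \eqref{crude}, $\E G(X(u+2))^2\le C^k$. Hence
\begin{equation}\label{Fbar}
\sup_y|\bar F(y)|\le C^k.
\end{equation}

Next, for $j\notin S$, item~1 of Theorem~\ref{t:basic} gives
\[ \partial_jF=Q^{S\cup\{j\}}_{u+1,u+2}G_j,\qquad G_j=Q^{S\cup\{j\}}_{u+2,t-1}\,\partial_jQ^S_{t-1,t}g. \]
Write $N=N_{k+1}(u+2,t-1)$. By the definition of $N$ and by \eqref{smooth},
\[ \sum_{j\notin S}\E G_j(X(u+2))^2\le N^2\,\E\sum_{j\notin S}\bigl(\partial_jQ^S_{t-1,t}g\bigr)^2(X(t-1))\le C^kN^2. \]
Apply \eqref{poincare} on $[s,u+1]$ to the function $z\mapsto F(y,z)$ with $y$ fixed, and then apply \eqref{decouple} to each $G_j$. This yields
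\begin{equation}\label{Frest}
\sup_y\int\bigl(F(y,z)-\bar F(y)\bigr)^2\,\nu(\dd z)\le C^kbN^2.
\end{equation}

Finally, split
\[ Q^S_{s,t}g(x)=Q^S_{s,u}Q^S_{u,u+1}\bar F(x)+Q^S_{s,u}Q^S_{u,u+1}(F-\bar F)(x). \]
By \eqref{Fbar}, the first term is at most $C^km_k(s,u)$ in absolute value. By the definition of $N_k$, \eqref{kernel} and Jensen's inequality, the square of the second term is at most
\[ N_k(s,u)^2\,\E\bigl(Q^S_{u,u+1}(F-\bar F)\bigr)^2(X(u))\le C^kN_k(s,u)^2\int_{[0,1]^S}\int(F-\bar F)^2\,\nu(\dd z)\,\dd y. \]
Together with \eqref{Frest}, this proves \eqref{rec}.
\end{proof}

The next theorem turns a decay bound for each single coordinate into a bound for the whole process with the same rates. The polynomial dependence on $b$ and $K$ will matter in Section~\ref{sec:factor}.

\begin{theorem}\label{t:grad}
Assume \eqref{hyp}. Let $t_1\ge1$ be an integer, $K\ge1$ and $\alpha_1,\ldots,\alpha_d\in[0,\bar\alpha]$. Suppose that the diffusion satisfies
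\begin{equation}\label{qhyp}
q_r(s,t)\le K\e^{-\alpha_r(t-s)}\qquad\text{for all $r$ and all integers }0\le s\le t\le t_1.
\end{equation}
There is a constant $C_*$, depending only on $a,M,\bar\alpha$, with the following properties.
\begin{enumerate}
\item For all large $n$, all integers $0\le s<t\le t_1$ and all bounded Borel $g$, the scheme satisfies
\begin{equation}\label{grad}
\sum_{r=1}^d\e^{2\alpha_r(t-s)}(\partial_rP_{s,t}g)^2\le(2bK)^{C_*}P_{s,t}g^2.
\end{equation}
\item The diffusion satisfies
\begin{equation}\label{tv}
\sup_{x,y}\|P_{0,t_1}(x,\cdot)-P_{0,t_1}(y,\cdot)\|_{\rm TV}\le(2bK)^{C_*}\Bigl(\sum_{r=1}^d\e^{-2\alpha_rt_1}\Bigr)^{1/2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
1. For large $n$, the scheme satisfies the finitely many inequalities \eqref{qhyp} with $2K$ in place of $K$. All times below are integers in $[0,t_1]$. Fix $r$ and put
\[ \theta_k=\alpha_r+\tfrac12(k-1)\beta,\qquad k_0=\lceil2\bar\alpha/\beta\rceil+1. \]
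By items~3 and~4 of Theorem~\ref{t:basic}, there is $C_1=C_1(a,M,\bar\alpha)\ge1$ such that, for $k\le k_0$,
\begin{equation}\label{mk}
m_k(s,t)\le C_1K\e^{-\theta_k(t-s)},\qquad N_k(s,t)\le C_1\e^{-k\beta(t-s)}.
\end{equation}
We show, by descending induction from $k=k_0$ to $k=1$, that
\begin{equation}\label{ind}
N_k(s,t)\le K_k\,\e^{-\theta_k(t-s)},
\end{equation}
where $K_k\ge1$ is bounded by a power of $2bK$ whose exponent depends only on $a,M,\bar\alpha$.

Since $k_0\beta\ge\theta_{k_0}$, we can take $K_{k_0}=C_1$. Suppose that \eqref{ind} holds for $k+1$. Let $T\ge3$ be the least integer such that
\[ A_kK_{k+1}\e^{3\theta_{k+1}}\e^{-\beta T/2}\le\tfrac12. \]
Then $\e^T$ is bounded by a power of $2bK$ of the required kind. Put $\Phi(s,t)=\e^{\theta_k(t-s)}N_k(s,t)$. If $t-s<T$, then $\Phi(s,t)\le C_1\e^{\theta_kT}$ by \eqref{mk}. If $t-s\ge T$, Lemma~\ref{l:rec} with $u=t-T$ gives
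\[ \Phi(s,t)\le A_kC_1K\e^{\theta_kT}+A_kK_{k+1}\e^{\theta_kT-\theta_{k+1}(T-3)}\Phi(s,t-T)
\le A_kC_1K\e^{\theta_kT}+\tfrac12\Phi(s,t-T). \]
Hence \eqref{ind} holds with $K_k=2A_kC_1K\e^{\theta_kT}$, and the induction is complete.

Now $\theta_1=\alpha_r$ and $\partial_rP_{s,t}g=Q^{\{r\}}_{s,t-1}\partial_rP_{t-1,t}g$. Therefore
\[ \e^{2\alpha_r(t-s)}(\partial_rP_{s,t}g)^2\le\e^{2\bar\alpha}K_1^2\,P_{s,t-1}(\partial_rP_{t-1,t}g)^2. \]
The bound on $K_1$ is uniform in $r$. Summing over $r$ and using \eqref{smooth} with $S=\emptyset$, we obtain \eqref{grad}.

2. Let $g$ be continuous with $|g|\le1$. For the scheme, $|P_{0,t_1}g(x)-P_{0,t_1}g(y)|\le\sup\sum_r|\partial_rP_{0,t_1}g|$, because $|x_r-y_r|\le1$. By \eqref{grad} and the Cauchy--Schwarz inequality, this is at most the right-hand side of \eqref{tv}. Let $n\to\infty$ and take the supremum over $g$.
\end{proof}

\section{Cutoff for Well-Conditioned Covariance Matrices}\label{sec:well}

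We return to \eqref{model}. Two lemmas precede the main result. The first is one-dimensional.

\begin{lemma}\label{l:1d}
Suppose that $a\le\sigma_r^2\le b$ and $|\mu_r|,|\mu_r'|\le M$. There is $C=C(a,b,M)$ such that $C^{-1}\le\gamma_r\le C$ and
\[ C^{-1}\e^{-\gamma_rt}\le\E[X_r^1(t)-X_r^0(t)]\le C\e^{-\gamma_rt},\qquad t\ge0, \]
where both trajectories start at time $0$.
\end{lemma}

\begin{proof}
We may assume $d=1$ and drop the index $r$. The diffusion is reversible for a density proportional to $\exp(2\sigma^{-2}\int_0^x\mu)$, whose maximum and minimum have ratio at most $\e^{2M/a}$. Comparing Rayleigh quotients with the driftless case gives the bounds on $\gamma$.

Let $g(x)=x-\int y\,\varpi(\dd y)$. Integrating \eqref{harnack} in $x$ against $\varpi$, we find
\[ \sup|P_tg|\le C\|P_{t-1}g\|_{L^2(\varpi)}\le C\e^{-\gamma t},\qquad t\ge1. \]
This gives the upper bound, since $\E[X^1(t)-X^0(t)]=P_tg(1)-P_tg(0)$.

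Let $h$ be an eigenfunction for the eigenvalue $-\gamma$ with $\osc h=1$. It has mean zero, so $|h|\le1$. By Remark~\ref{r:limit}, $h=\e^\gamma P_1h$ has Lipschitz constant at most $C$. All trajectories lie between $X^0$ and $X^1$, whence $\e^{-\gamma t}=\osc P_th\le C\,\E[X^1(t)-X^0(t)]$.
\end{proof}

The second lemma uses a distinguishing statistic, as in~\cite[Section~7.3]{LP}, with a random starting vertex. We state it in a form that also serves in Section~\ref{sec:factor}. Suppose that
\begin{equation}\label{factor}
\Sigma=\Psi+\Lambda\Lambda^\top,\qquad B=B^\Psi+\Lambda\bom,
\end{equation}
where $\Lambda$ is a matrix with $d$ rows, possibly zero, and $\bom$ is a standard Brownian motion independent of $B^\Psi$. Given $\bom$, the process is the one of Section~\ref{sec:basic} with $f=\Lambda\bom$. We write $q_r^\bom(s,t)$ for the corresponding mean distance \eqref{q}.

\begin{lemma}\label{l:lower}
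Assume \eqref{hyp} and \eqref{factor}. For every unit vector $c\in\R^d$, every integer $t\ge0$ and every $H>0$,
\[ 1-\D(t)\le\Prob\Bigl(\sum_rc_rq_r^\bom(0,t)<H\Bigr)+\frac{Cb}{H^2},\qquad C=C(a,M). \]
\end{lemma}

\begin{proof}
Let $\xi_1,\ldots,\xi_d$ be independent uniform signs, independent of $B$. Start from $X_r(0)=(1+\xi_r)/2$ and set $F_\xi(x)=\sum_rc_r\xi_rx_r$. With $\Delta_r=X_r^1(t)-X_r^0(t)$ and $\bar X_r=(X_r^1(t)+X_r^0(t))/2$, we have
\[ F_\xi(X(t))=\tfrac12\sum_rc_r\Delta_r+F_\xi(\bar X). \]
For any random point $Y$ of the cube that is independent of $\xi$, we have $\E F_\xi(Y)^2\le1$. This applies to $Y=\bar X$ and to $Y$ with law $\varpi$. By \eqref{poincare}, used for the starting points $(0,\ldots,0)$ and $(1,\ldots,1)$, the variance of $\sum_rc_r\Delta_r$ given $\bom$ is at most $Cb$. Its mean given $\bom$ is $\sum_rc_rq_r^\bom(0,t)$. If $\sum_rc_r\Delta_r\ge H/2$ and $|F_\xi(\bar X)|\le H/8$, then $F_\xi(X(t))\ge H/8$. So Chebyshev's inequality gives
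\[ \Prob\bigl(F_\xi(X(t))<H/8\bigr)\le\Prob\Bigl(\sum_rc_rq_r^\bom(0,t)<H\Bigr)+\frac{Cb}{H^2},\qquad\E\,\varpi(F_\xi\ge H/8)\le\frac{64}{H^2}. \]
For each $\xi$, we have $\D(t)\ge\Prob(F_\xi(X(t))\ge H/8\mid\xi)-\varpi(F_\xi\ge H/8)$. Averaging over $\xi$ completes the proof.
\end{proof}

Define $R(t)$ and the time $t_d\ge0$ by
\begin{equation}\label{td}
R(t)=\Bigl(\sum_{r=1}^d\e^{-2\gamma_rt}\Bigr)^{1/2},\qquad R(t_d)=1.
\end{equation}
Neither depends on the off-diagonal entries of $\Sigma$.

\begin{theorem}\label{t:well}
Suppose that $aI\le\Sigma\le bI$ with $a>0$, and that $|\mu_r|,|\mu_r'|\le M$ for all $r$. There is a constant $C=C(a,b,M)$, independent of $d$, for which the following statements are true.
\begin{enumerate}
\item $1-CR(t)^{-2}\le\D(t)\le CR(t)$ for all $t\ge0$.
\item For every $\varepsilon\in(0,1)$,
\[ |\tmix(\varepsilon)-t_d|\le C\log\frac1{\varepsilon(1-\varepsilon)}. \]
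In particular, as $d\to\infty$ there is a cutoff at time $t_d\asymp\log d$, with a window of bounded width.
\item With $\gamma=\min_r\gamma_r$, we have $\Var_\varpi(P_tg)\le C\e^{-2\gamma t}\Var_\varpi(g)$ for all $t\ge0$ and $g\in L^2(\varpi)$. The rate $\gamma$ cannot be increased.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $b\ge1$. Take $f=0$, $\Lambda=0$ and $\Psi=\Sigma$. By Lemma~\ref{l:1d}, \eqref{qhyp} holds for every $t_1$ with $\alpha_r=\gamma_r$ and with $K,\bar\alpha$ depending only on $a,b,M$.

1. The function $\D$ is nonincreasing and $R(t)/R(t+1)$ is bounded, so it suffices to treat integer $t$. The upper bound is \eqref{tv} for $t\ge1$, and it is trivial for $t=0$. For the lower bound, take $c_r=\e^{-\gamma_rt}/R(t)$. Lemma~\ref{l:1d} gives $\sum_rc_rq_r(0,t)\ge C^{-1}R(t)$, and we apply Lemma~\ref{l:lower} with $H=C^{-1}R(t)$.

2. We have $R(t_d+s)\le\e^{-\gamma s}$ for $s\ge0$ and $R(t_d-s)\ge\e^{\gamma s}$ for $0\le s\le t_d$. The claim follows from item~1 and $C^{-1}\le\gamma_r\le C$.

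3. Let $g$ be continuous, let $s,t\ge1$ be integers, and fix $X(0)$. By \eqref{poincare} and \eqref{grad}, for large $n$ the scheme satisfies
\[ \Var\bigl(P_{s,s+t}g(X(s))\bigr)\le C\,\E|\nabla P_{s,s+t}g(X(s))|^2\le C\e^{-2\gamma t}\,\E g(X(s+t))^2. \]
Let $n\to\infty$, then let $s\to\infty$, and apply the result to $g-\int g\,\dd\varpi$. Density and the contractivity of $P_t$ on $L^2(\varpi)$ extend the inequality to all $g$ and $t$. The rate is attained by an eigenfunction of a coordinate with $\gamma_r=\gamma$.
\end{proof}

\begin{remark}[\textbf{State-Dependent Volatilities}]\label{r:vol}
Theorem~\ref{t:well} remains valid if $\dd B_r$ in \eqref{model} is replaced by $s_r(X_r)\,\dd B_r$, provided that the functions $s_r$ are uniformly bounded in $C^2$ and bounded below by a positive constant. Indeed, the coordinatewise change of variables $x\mapsto\int_0^xs_r^{-1}/\int_0^1s_r^{-1}$ leads back to \eqref{model}, with new constants $a,b,M$, and it preserves $\D(t)$ and $\gamma_r$.
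\end{remark}

\section{Cutoff for Factor Models}\label{sec:factor}

A shock shared by all assets gives $\Sigma$ an eigenvalue of order $d$, which Theorem~\ref{t:well} excludes. The standard description of this situation is the approximate factor model \eqref{factor} of Chamberlain and Rothschild~\cite{CR}. The components of $\bom$ are the factors, and the row $\Lambda_r$ of $\Lambda$ is the loading of asset $r$. Throughout this section the drifts are constant.

Let $W$ and $\omega$ be independent standard Brownian motions on the line. For $\mu\in\R$, $\psi>0$ and $\ell\ge0$, put $z(u)=\mu u+\sqrt\psi\,W(u)+\ell\omega(u)$ and define the Lyapunov exponent
\begin{equation}\label{lyap}
\hat\gamma(\mu,\psi,\ell)=\lim_{t\to\infty}-\frac1t\,\E\log\E\bigl[(1-\osc_{[0,t]}z)^+\bigm|\omega\bigr].
\end{equation}
For zero drift, exponents of this kind appear in the work of Dereich and Lifshits~\cite{DL} and Lv~\cite{Lv}, along with arguments by subadditivity and convexity. We need a version that is uniform in the parameters, so we give a proof. After division by $\sqrt\psi$, the parameters become $\vartheta=(w,m,v)=\psi^{-1/2}(1,\mu,\ell)$. For $\vartheta\in(0,\infty)\times\R^2$, set
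\[ V_t(\vartheta)=-\log\Bigl(\frac1w\,\E\Bigl[\Bigl(w-\osc_{u\le t}\bigl(W(u)+mu+v\omega(u)\bigr)\Bigr)^+\Bigm|\omega\Bigr]\Bigr)\ge0. \]

\begin{lemma}\label{l:lyap}
There is a continuous function $\Gamma$ on $(0,\infty)\times\R^2$ such that, for each compact subset $\Theta$:
\begin{enumerate}
\item $\E V_t/t\to\Gamma$ uniformly on $\Theta$; in particular, the limit \eqref{lyap} exists and equals $\Gamma(\psi^{-1/2}(1,\mu,\ell))$;
\item for every $\kappa>0$ there is $c>0$ such that, for all large $t_1$, all $t\le t_1$ and all $\vartheta\in\Theta$,
\[ \Prob\bigl(|V_t(\vartheta)-\Gamma(\vartheta)t|>\kappa t_1\bigr)\le\e^{-ct_1}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $\Theta$.

1. We first show that $\E V_t\le C(1+t)$. Choose $\eta>0$ with $2\eta|v|\le w/8$ on $\Theta$. Let $0=\tau_0<\tau_1<\cdots$ be the successive times at which $\omega$ has moved by $\eta$, and let $h$ be the linear interpolation of $\omega$ at these times. Then $|\omega-h|\le2\eta$. Each piece contributes $\eta^2/(\tau_i-\tau_{i-1})$ to $\int\dot h^2$, and $\E[1/\tau_1]<\infty$. So Wald's identity gives $\E\int_0^t\dot h^2\le C(1+t)$. If $|W(u)+mu+vh(u)|\le w/8$ on $[0,t]$, the oscillation in the definition of $V_t$ is at most $w/2$. The Cameron--Martin formula and the symmetry of $W$ give
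\[ 2\e^{-V_t}\ge\exp\Bigl(-\frac12\int_0^t(m+v\dot h)^2\Bigr)\,\Prob\Bigl(\sup_{[0,t]}|W|\le w/8\Bigr). \]
The last probability is at least $\e^{-C(1+t)}$, and the bound follows.

By \eqref{q} and item~3 of Theorem~\ref{t:basic}, every one-dimensional scheme, and hence its limit, satisfies $q(0,s+t)\le Cq(0,s)q(s+1,s+t)$ for integers $s\ge0$ and $t\ge1$. In view of Remark~\ref{r:const}, the sequence $t\mapsto\E V_{t-1}-\log C$ is superadditive. Since $V_t$ is nondecreasing in $t$, the ratio $\E V_t/t$ has a finite limit $\Gamma(\vartheta)$.

The positive part in the definition of $V_t$ is a log-concave function of $(\vartheta,W)$. By Pr\'ekopa's theorem on marginals of log-concave functions~\cite{Prekopa}, applied on finite sets of times and followed by a passage to the limit, $V_t-\log w$ is convex in $\vartheta$. A pointwise convergent family of finite convex functions on an open set converges locally uniformly to a continuous limit. This proves item~1.

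2. Let $F$ be a measurable functional with values in $[0,1]$, and let $\|h\|^2=\int\dot h^2<\infty$ with $h(0)=0$. By the Cameron--Martin formula and H\"older's inequality,
\[ \E F(W+h)\le(\E F(W))^{1/p}\exp\frac{\|h\|^2}{2(p-1)},\qquad p>1. \]
Optimizing in $p$, and exchanging the roles of the two functionals, we find that $(-\log\E F(W+h))^{1/2}$ and $(-\log\E F(W))^{1/2}$ differ by at most $\|h\|/\sqrt2$. Thus $\sqrt{V_t}$, as a function of $\omega$, is $(|v|/\sqrt2)$-Lipschitz along Cameron--Martin directions. Gaussian concentration~\cite[Section~4.5]{Bogachev} gives
\[ \Prob\bigl(|\sqrt{V_t}-\E\sqrt{V_t}|>y\bigr)\le2\e^{-y^2/C},\qquad y>0. \]
In particular $0\le\E V_t-(\E\sqrt{V_t})^2\le C$. Also $\E\sqrt{V_t}\le C\sqrt{t_1}$. Taking for $y$ a small multiple of $\sqrt{t_1}$, we get $|V_t-\E V_t|\le\kappa t_1/2$ outside an event of probability at most $\e^{-ct_1}$, for large $t_1$. By item~1, $|\E V_t-\Gamma t|\le\kappa t_1/2$ for all $t\le t_1$ once $t_1$ is large.
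\end{proof}

\begin{lemma}\label{l:strict}
Let $\sigma^2=\psi+\ell^2$ and $\gamma=\mu^2/(2\sigma^2)+\pi^2\sigma^2/2$. Then
\[ \hat\gamma(\mu,\psi,\ell)\ge\gamma+\frac{\ell^4}{32\sigma^2}, \]
with equality if $\ell=0$.
\end{lemma}

\begin{proof}
Let $\Delta=(1-\osc_{[0,t]}z)^+$. By Lemma~\ref{l:1d} and Remark~\ref{r:const}, $\log\E\Delta=-\gamma t+O(1)$, which settles the case $\ell=0$. Let $\ell>0$, $\rho=\ell^2/\sigma^2\in(0,1)$ and $t=NT$, where $T>0$ and $N$ is an integer. We can write
\[ \omega(u)=\ell\sigma^{-2}(z(u)-\mu u)+\sqrt{1-\rho}\,W'(u), \]
where $W'$ is a standard Brownian motion independent of $z$. Put
\[ \xi_i=\omega(iT)-\omega((i-1)T)+\ell\sigma^{-2}\mu T,\qquad Y=\frac{\rho}{2(1-\rho)T}\sum_{i=1}^N\xi_i^2. \]
Then $\E Y\ge N\rho/(2(1-\rho))$. Given $z$, the $\xi_i$ are independent Gaussian variables of variance $(1-\rho)T$, and on $\{\Delta>0\}$ their squared means are at most $\rho/\sigma^2$. On that event, therefore,
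\[ \log\E[\e^Y\mid z]\le-\frac N2\log(1-\rho)+\frac{N\rho^2}{2\sigma^2(1-\rho)^2T}. \]
Since $Y$ is a function of $\omega$, Jensen's inequality gives $\E\log\E[\Delta\mid\omega]\le\log\E[\Delta\e^Y]-\E Y$. Dividing by $-NT$ and letting $N\to\infty$, we obtain
\[ \hat\gamma\ge\gamma+\frac{A}{2(1-\rho)T}-\frac{\rho^2}{2\sigma^2(1-\rho)^2T^2},\qquad A=\rho+(1-\rho)\log(1-\rho)\ge\frac{\rho^2}2. \]
The maximum of the last two terms over $T$ is $\sigma^2A^2/(8\rho^2)\ge\sigma^2\rho^2/32=\ell^4/(32\sigma^2)$.
\end{proof}

\begin{theorem}\label{t:factor}
Fix $a,M>0$. For each $d$, consider \eqref{model} with constant drifts and $\Sigma=\Psi+\Lambda\Lambda^\top$, where $\Lambda$ has size $d\times k$. Suppose that, as $d\to\infty$,
\[ |\mu_r|\le M,\qquad\sigma_r^2\le M,\qquad\Psi\ge aI,\qquad\|\Psi\|_2=d^{o(1)},\qquad k=o\Bigl(\frac{\log d}{\log\log d}\Bigr). \]
Let $\hat\gamma_r=\hat\gamma(\mu_r,\Psi_{rr},|\Lambda_r|)$, and define $\hat t_d$ by $\sum_{r=1}^d\e^{-2\hat\gamma_r\hat t_d}=1$. Then:
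\begin{enumerate}
\item $\tmix(\varepsilon)/\hat t_d\to1$ for every $\varepsilon\in(0,1)$;
\item $\hat t_d\le t_d$, with $t_d$ as in \eqref{td}; if moreover $|\Lambda_r|\ge\ell_0>0$ for all $r$, then $\hat t_d\le(1-c)t_d$ with $c=c(a,M,\ell_0)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemmas~\ref{l:lyap} and~\ref{l:strict}, all $\hat\gamma_r$ lie in an interval $[\underline\alpha,\bar\alpha]\subset(0,\infty)$ that depends only on $a$ and $M$. So $\hat t_d\asymp\log d$, and $b=\max(1,\|\Psi\|_2)=\e^{o(\hat t_d)}$. Fix $\eta\in(0,1)$, and let $\kappa>0$ be small.

\emph{Upper bound.} Let $t_1=\lceil(1+\eta)\hat t_d\rceil$. We claim that, with probability tending to~1,
\begin{equation}\label{good}
q_r^\bom(s,t)\le\e^{2\kappa t_1}\e^{-\hat\gamma_r(t-s)}\qquad\text{for all $r$ and all integers }0\le s\le t\le t_1.
\end{equation}
The points $\Psi_{rr}^{-1/2}(1,\mu_r,\Lambda_r)\in\R^{k+2}$ lie in a ball of bounded radius. We can select among them a $t_1^{-2}$-net of cardinality at most $(Ct_1^2)^{k+2}=\e^{o(t_1)}$. By Doob's inequality, $\sup_{[0,t_1]}|\bom|\le t_1$ with probability at least $1-4k/t_1\to1$. On this event, passing from the $r$th point to a net point $(w,m,\mathbf v)$ within distance $t_1^{-2}$ changes the path $mu+\mathbf v\cdot\bom(u)$ by at most $2/t_1$ on $[0,t_1]$. It therefore changes each oscillation by at most $4/t_1$. By Remark~\ref{r:const}, for large $d$ we get $q_r^\bom(s,t)\le2\e^{-V}$, where $V$ depends only on $\bom$, $s$, $t$ and the net point, and has the law of $V_{t-s}(w+5/t_1,m,|\mathbf v|)$. Item~2 of Lemma~\ref{l:lyap}, a union bound over the net and over the pairs $(s,t)$, and the uniform continuity of $\Gamma$ on compact sets now prove \eqref{good}.

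For each $\bom$ satisfying \eqref{good}, apply Theorem~\ref{t:grad} with $f=\Lambda\bom$, $\alpha_r=\hat\gamma_r$ and $K=\e^{2\kappa t_1}$. Averaging over $\bom$ gives
\[ \D(t_1)\le o(1)+(2b\,\e^{2\kappa t_1})^{C_*}\e^{-\underline\alpha\eta\hat t_d}. \]
The constant $C_*$ does not depend on $\kappa$, so the right-hand side tends to $0$ if $\kappa$ is small enough.

\emph{Lower bound.} Let $t=\lfloor(1-\eta)\hat t_d\rfloor$, $\hat R=(\sum_r\e^{-2\hat\gamma_rt})^{1/2}\ge\e^{\underline\alpha\eta\hat t_d}$ and $c_r=\e^{-\hat\gamma_rt}/\hat R$. Call $r$ good if $q_r^\bom(0,t)\ge\e^{-(\hat\gamma_r+\kappa)t}$. By Lemma~\ref{l:lyap}, each $r$ is good with probability $1-o(1)$, uniformly in $r$. By Markov's inequality, $\sum_{r\text{ good}}c_r^2\ge1/2$ with probability $1-o(1)$. In that case
\[ \sum_rc_rq_r^\bom(0,t)\ge\e^{-\kappa t}\hat R\sum_{r\text{ good}}c_r^2\ge\tfrac12\e^{-\kappa t}\hat R=:H. \]
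If $\kappa<\underline\alpha\eta$ then $b/H^2\to0$, and Lemma~\ref{l:lower} gives $\D(t)\to1$. Since $\eta$ is arbitrary, item~1 follows.

2. Lemma~\ref{l:strict} gives $\hat\gamma_r\ge\gamma_r+|\Lambda_r|^4/(32M)$. As the $\gamma_r$ are bounded, $|\Lambda_r|\ge\ell_0$ implies $\hat\gamma_r\ge\gamma_r/(1-c)$ for a suitable $c>0$. Both claims follow from the definitions of $t_d$ and $\hat t_d$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Wealth Statistics}

As in~\cite[Section~6.5]{EGJP}, regard $X(t)$ as a portfolio and let a bounded Borel function $\mathcal W$ assign a wealth to each state. For every initial portfolio, the distribution function of $\mathcal W(X(t))$ is within $\D(t)$ of its stationary value, and its mean is within $(\sup\mathcal W-\inf\mathcal W)\D(t)$. Theorems~\ref{t:well} and~\ref{t:factor} thus give the time after which all such statistics have settled for all initial conditions. A particular statistic may settle earlier. By Remark~\ref{r:vol}, Theorem~\ref{t:well} covers assets with mean reversion, several stable levels or level-dependent volatility, within the stated bounds. Computing $t_d$ takes only $d$ one-dimensional eigenvalue problems.

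\subsection{Two Portfolios with the Same Second Eigenvalue}

Let all assets have constant drift $\mu$ and variance $\sigma^2$, let $\gamma$ be given by \eqref{gamma}, and fix $0<\rho<1$. If $\Sigma_{rs}=\sigma^2\rho^{|r-s|}$, the eigenvalues of $\Sigma$ lie between $\sigma^2\frac{1-\rho}{1+\rho}$ and $\sigma^2\frac{1+\rho}{1-\rho}$. Theorem~\ref{t:well} gives
\[ \tmix(\varepsilon)=\frac{\log d}{2\gamma}+O(1), \]
as for independent assets. If instead $\Sigma_{rs}=\sigma^2\rho$ for all $r\ne s$, there is one common factor. Theorem~\ref{t:factor} and Lemma~\ref{l:strict} give
\[ \tmix(\varepsilon)\sim\frac{\log d}{2\hat\gamma},\qquad\hat\gamma=\hat\gamma\bigl(\mu,(1-\rho)\sigma^2,\sqrt\rho\,\sigma\bigr)\ge\gamma+\frac{\rho^2\sigma^2}{32}. \]
By Theorem~\ref{t:spec}, both portfolios have second eigenvalue $-\gamma$. This eigenvalue gives the correct leading constant for the first portfolio and overestimates it for the second.

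\subsection{Role of the Hypotheses}

The second portfolio above shows that the upper bound on $\Sigma$ in Theorem~\ref{t:well} cannot be dropped. Neither can the lower bound. Take zero drifts and unit variances, let $d$ be even, and let $B_{2i-1}=B_{2i}$, with independent pairs. The stationary distribution is then carried by $\{x:x_{2i-1}=x_{2i}\text{ for all }i\}$. Starting from $(0,1,0,1,\ldots)$, each pair is still unmerged at time $t$ with probability at least $C^{-1}\e^{-\gamma t}$, by Lemma~\ref{l:1d}. Hence $\D(t)\ge1-(1-C^{-1}\e^{-\gamma t})^{d/2}$, and $\tmix(\varepsilon)\ge(2-o(1))t_d$.

Some bound on $k$ is also needed in Theorem~\ref{t:factor}. Independent pairs with internal correlation $\rho\in(0,1)$ form a factor model with $k=d/2$ and $\hat t_d\le(1-c)t_d$. Their cutoff nevertheless occurs at $t_d$, by Theorem~\ref{t:well}.

\section{Conclusions and Perspectives}\label{sec:conc}

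We have removed the independence assumption from the analysis of reflected portfolio dynamics in three respects:
\begin{itemize}
\item for constant drifts and any positive definite $\Sigma$, the spectrum is real and splits into Dirichlet spectra of the marginals;
\item for $aI\le\Sigma\le bI$ and $C^1$-bounded drifts, correlations change the mixing time by at most a dimension-free constant;
\item for the factor models of Theorem~\ref{t:factor}, which have constant drifts, the cutoff time is determined by one-dimensional Lyapunov exponents.
\end{itemize}
The following questions are not settled here.
\begin{enumerate}
\item Theorem~\ref{t:factor} gives the cutoff time only to first order. With a factor that affects all assets, we expect a window of order $\sqrt{\log d}$.
\item Theorem~\ref{t:grad} allows state-dependent drifts, but the convexity argument in Lemma~\ref{l:lyap} does not. Extending Theorem~\ref{t:factor} to such drifts requires another way to obtain uniformity in the parameters.
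\item We do not know whether cutoff holds for all covariance matrices with $\Sigma\ge aI$ and bounded diagonal, when the drifts are bounded constants.
\item Models of top incomes need unbounded assets. Our proofs use the boundedness of each coordinate, for instance in \eqref{decouple}.
\end{enumerate}

\end{document}
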